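# Optimal Two-Sided Inference in Switchback Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastically monotone Markov system, the usual analysis of a switchback experiment understates the steady-state average treatment effect (ATE), so it bounds the effect from one side only. This paper determines how well the same experiment can bound the ATE from both sides when the state is recorded. For every monotone, uniformly ergodic system on the real line, the best possible error is of the order of an explicit quantity. That quantity measures how well each steady state can be approximated by reweighting the states that the experiment visits. An estimator based on repeated stratification attains this error, and it comes with a finite-sample confidence interval of matching length. No procedure improves on this order, even one that is told the transition kernels. Unknown dynamics therefore cost only a constant factor, *system by system*. The result needs no overlap, smoothness or nuisance-rate assumption. Under randomized assignment it holds for every interval length and any bounded additive trend. Without monotonicity it is false.

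## 1 INTRODUCTION

A switchback experiment moves a whole system back and forth between two policies. The platform wants to compare their steady states, but each interval inherits its initial state from the one before, and neither steady state is reached. Blanchet, Glynn, Johari, Wu and Xing (2026) showed that the resulting bias has a known sign in stochastically monotone systems. When treatment dominates control and the intervals are long enough, the difference-in-means (DM) estimator is too small on average.

**The Limits of Conservative Inference.** A conservative estimate can certify that a treatment helps. It cannot certify that the treatment is not worth its cost, and its bias persists however long the experiment runs. Blanchet et al. accordingly name debiasing as the next step. General off-policy methods do not supply that step in their model. These methods need an accurate estimate of the density ratio between each steady state and the law of the visited states. Here that ratio can be arbitrarily rough, unbounded or nonexistent.

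**Main Contributions.** We ask: *how much does a switchback experiment on a monotone system reveal about the ATE?* The answer is a single quantity $\Omega_n$, the resolution of the experiment (Definition 2).

- **Estimation.** Repeated stratification estimates both steady-state laws and the ATE with error $O(\Omega_n)$ (Theorem 1).
- **Two-Sided Inference.** A computable interval has finite-sample coverage and expected length $O(\Omega_n)$ (Theorem 2).
- **Optimality for Every System.** For each pair of kernels, the minimax error over rewards is at least of order $\Omega_n$, even when the kernels are known (Theorem 3). Without monotonicity, unknown kernels can rule out uniformly consistent estimation even under bounded density ratios (Theorem 4).
- **Consequences for Design.** We give necessary and sufficient conditions for consistent and for root-$n$ estimation. Randomized intervals longer than the half-life of the system always give the root-$n$ rate (Section 5).

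**Related Work.** Three literatures are relevant: (i) switchback experiments, (ii) off-policy evaluation, and (iii) estimation without overlap.

Carryover is usually handled through a finite horizon (Bojinov et al., 2023; Liu and Zhong, 2026), growing intervals with washout (Hu and Wager, 2022), or a finite-state model (Glynn et al., 2020; Farias et al., 2022). We keep the interval length fixed and use the real-valued model of Blanchet et al. (2026). The monotonicity of the solution to Poisson's equation comes from their paper and from Glynn and Infanger (2022).

Efficient estimators of long-run rewards assume bounded density ratios and accurate nuisance estimates (Kallus and Uehara, 2022; Liao et al., 2022). The closest work is by Mehrabi and Wager (2024). They allow heavy-tailed ratios and match a minimax lower bound of Hu and Wager (2023), again given accurate nuisance estimates. The exponents in Corollary 2 come from these two papers. Our guarantees need no such estimates, and they are optimal for each system rather than for the worst member of a class. We also use two known devices: balancing start states against end states (Liu et al., 2018; Jiang and Huang, 2020; Feng et al., 2021), and power iteration on logged transitions (Wen et al., 2020).

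In static problems, optimal errors without overlap are described by a modulus of continuity (Donoho, 1994; Armstrong and Kolesár, 2021; Mou et al., 2023), and shape constraints give partial identification (Khan et al., 2023). The resolution is a modulus of this kind. In those problems the target distribution is known or sampled. Here it is the fixed point of an unknown kernel, and we show that this does not change the order of the error.

## 2 SWITCHBACK EXPERIMENTS

Section 2.1 gives the model and the estimand. Section 2.2 describes the designs and defines their resolution.

### 2.1 A Monotone Markov Model

**Notation.** An *upper set* is $\mathbb R$ or a half-line $(a,\infty)$ or $[a,\infty)$. For a finite signed measure $\nu$, write $\nu f=\int f\,d\nu$ and define the Kolmogorov norm

$$\|\nu\|=\sup\{|\nu(H)|:H\text{ an upper set}\}.$$

Let $\operatorname{osc}f=\sup f-\inf f$. Constants $c,C>0$ may change from line to line. They depend only on the integer $k$ of Assumption 2 and on any subscripts.

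**States and Outcomes.** There are $n$ periods $t=0,\dots,n-1$, each of length $l$. Period $t$ starts in a state $X_t$ in a Borel set $\mathcal X\subseteq\mathbb R$ and receives a policy $W_t\in\{0,1\}$. The law of $X_0$ is arbitrary. Given the past, the joint law of the reward $R_t\in[0,1]$ and the next state $X_{t+1}$ depends only on $(X_t,W_t)$. Under policy $\kappa$, let $P_\kappa$ be the transition kernel and $r_\kappa(x)$ the mean reward. We observe $X_t$, $W_t$ and

$$Y_t=R_t+b_t .$$

Here $b_t\in[0,D]$ is an unknown deterministic trend, and $D\ge0$ is known.

**Assumption 1** (Monotonicity)**.** *For each $\kappa$ and $a$, the functions $x\mapsto P_\kappa(x,(a,\infty))$ and $r_\kappa$ are non-decreasing.*

**Assumption 2** (Mixing)**.** *For a known integer $k\ge 1$ and all $\kappa,x,x'$,*

$$\|P_\kappa^k(x,\cdot)-P_\kappa^k(x',\cdot)\|_{\rm TV}\le 1/20 .$$

**Remark 1.** *The general continuous-time model of Blanchet et al. (2026) is a special case with $D=0$. Sample their process at multiples of $l$, and let $R_t$ be the rescaled average reward in period $t$. Their mixing bound $C_0e^{-\lambda s}$ at time $s$ gives $k=\lceil\log(40C_0)/(\lambda l)\rceil$. We do not need their assumption that treatment dominates control.*

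**Treatment Effect.** Each $P_\kappa$ has a unique stationary law $\pi_\kappa$. Put $\theta_\kappa=\pi_\kappa r_\kappa$. The ATE is $\tau=\theta_1-\theta_0$.

### 2.2 Designs and Their Resolution

**Definition 1** (Designs)**.** *In the* randomized *design, the $W_t$ are independent fair coin flips. In the* alternating *design, they are $1,0,1,0,\dots$. Let $\mu_\kappa$ be the long-run law of the state at the start of a $\kappa$-period. It is the stationary law of $(P_0+P_1)/2$ in the first design and of $P_\kappa P_{1-\kappa}$ in the second.*

The first design is used in industry (Kastelman and Ramesh, 2018), and the second is the one analyzed by Blanchet et al. (2026). **For the alternating design we assume throughout that $k=1$ and $D=0$.** In Remark 1, this means $l\ge\log(40C_0)/\lambda$. For the randomized design, $k$ and $D$ are arbitrary.

**Definition 2** (Resolution)**.** *Let $\chi_\kappa(\nu)=\int(d\nu/d\mu_\kappa)^2d\mu_\kappa$, with value $\infty$ if the density does not exist. Define*

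$$\Omega_n^\kappa=\inf_{\nu}\Big\{\|\nu-\pi_\kappa\|+\sqrt{\chi_\kappa(\nu)/n}\Big\},\qquad \Omega_n=\Omega_n^0+\Omega_n^1,$$

*where the infimum is over probability measures on $\mathcal X$.*

The two terms correspond to the bias and the noise of reweighting the visited states to $\nu$. Directly from the definition,

$$n^{-1/2}\le\Omega^\kappa_n\le2,\qquad \Omega_L^\kappa\le\sqrt{n/L}\;\Omega_n^\kappa\quad\text{for }L\le n. \tag{1}$$

## 3 REMOVING THE BIAS

Section 3.1 expresses the bias of a weighted mean through an observable imbalance. Section 3.2 constructs weights that make the imbalance small, and Section 3.3 gives the confidence interval. We fix a policy $\kappa$ and drop it from the notation where possible.

### 3.1 Bias Decomposition

Monotonicity turns mixing into a contraction in the Kolmogorov norm, an idea that goes back to Dubins and Freedman (1966).

**Lemma 1.** *Under Assumptions 1 and 2:*

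*(a) $\|\nu P\|\le\|\nu\|$ for every finite signed measure $\nu$.*

*(b) $\|\nu P^k-\pi\|\le\|\nu-\pi\|/20$ for every probability measure $\nu$.*

*(c) The function $g=\sum_{s\ge0}(P^sr-\theta)$ is non-decreasing, satisfies $\operatorname{osc}g\le2k$, and solves $g-Pg=r-\theta$.*

Take a block of periods with mean trend $\bar b$, and weights $w_t\ge0$ that vanish unless $W_t=\kappa$. Define

$$\xi_t=R_t-\theta+g(X_{t+1})-g(X_t),\qquad \Xi=\sum_tw_t(\delta_{X_t}-\delta_{X_{t+1}}).$$

Then

$$\sum_tw_t(Y_t-\theta-\bar b)=\underbrace{\sum_tw_t\xi_t}_{\text{noise}}+\underbrace{\Xi g}_{\text{carryover}}+\underbrace{\sum_tw_t(b_t-\bar b)}_{\text{trend}},\qquad|\Xi g|\le2k\|\Xi\|. \tag{2}$$

With equal weights, the carryover term produces the bias of the DM estimator. It is small when the weighted start states are close to $\pi$, because the weighted end states are then close to $\pi$ too. The difficulty is that $\pi$ is unknown.

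### 3.2 Repeated Stratification

We stratify the data by the quantiles of a current guess for $\pi$. Following the stratified data for $k$ periods gives a better guess, which permits finer strata. To break ties, attach independent uniform variables $U_t\in(0,1)$ to the periods.

**Definition 3** (Strata)**.** *For a probability measure $\nu$, the rank of $(x,u)$ is*

$$\rho_\nu(x,u)=\nu((-\infty,x))+u\,\nu(\{x\}).$$

*The $m$ strata of $\nu$ are $J_j=\{(j-1)/m<\rho_\nu\le j/m\}$ for $j=1,\dots,m$, with rank zero assigned to $J_1$. In a block of periods, the count $N_j$ is the number of $\kappa$-periods with $(X_t,U_t)\in J_j$.*

**Definition 4** (One round)**.** *Fix $\eta\in(0,1)$. A round of size $L$ takes a guess $\nu$ and uses three blocks of $2L$ periods, each followed by a gap of $2k$ periods.*

1. *Using the counts in the first block, let $\hat m$ be the largest $m\in\{1,2,4,\dots\}$ such that*
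$$\hat h_m:=\sum_{j=1}^m\frac1{1+N_j}\le\eta .$$
*If there is none, let $\hat m=1$.*
2. *Count the $\hat m$ strata again in the second block, and set $\omega=1/\{\hat m(1+N_j)\}$ on $J_j$.*
3. *In the third block, set $w_t=\omega(X_t,U_t)\mathbf 1\{W_t=\kappa\}$. Return $\nu'=\Lambda/\Lambda(\mathbb R)$, where*
$$\Lambda=2^{k-1}\sum_tw_t\,\mathbf 1\{W_t=\dots=W_{t+k-1}=\kappa\}\,\delta_{X_{t+k}}.$$
*If $\Lambda=0$, return $\nu'=\nu$.*

Stratification moves the guess by at most $1/\hat m$, and the dynamics then contract this error together with the old one. The rule in Step 1 keeps the sampling noise at a small fraction of $1/\hat m$.

**Lemma 2.** *There is an $\eta\in(0,1)$, depending only on $k$, such that, conditionally on the history before any round,*

$$\mathbb E\|\nu'-\pi\|\le\tfrac12\|\nu-\pi\|+C\,\Omega_L^\kappa .$$

Fix this $\eta$ and let $n\ge6(k+1)$. Starting from any guess, run consecutive rounds of sizes $1,2,4,\dots$ for as long as they fit in the experiment. Use the same blocks for both policies. Let $\hat\pi_\kappa$ be the final guess. With the weights of the last round, put

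$$S=\sum_tw_t,\qquad\hat\theta_\kappa=\frac1S\sum_tw_tY_t,\qquad\hat\tau=\hat\theta_1-\hat\theta_0,$$

where $\hat\theta_\kappa=0$ if $S=0$.

**Theorem 1.** *For every system satisfying Assumptions 1 and 2,*

$$\mathbb E\|\hat\pi_\kappa-\pi_\kappa\|\le C\,\Omega_n^\kappa,\qquad\mathbb E|\hat\tau-\tau|\le C(1+D)\,\Omega_n .$$

**Remark 2.** *The procedure is not given $\Omega_n$, and the bounds have no logarithmic factor. The steady states may even be singular with respect to the law of the visited states.*

### 3.3 A Two-Sided Interval

For each policy, use the last round to compute $V=\sum_tw_t^2$ and

$$\Sigma=\frac1{\hat m}+\frac{\hat mV}2,\qquad e_\kappa=\frac{2k\|\Xi\|+\{(k+\frac12)\log(8/\alpha)+\gamma D\}\,\Sigma}{S}.$$

Set $e_\kappa=\infty$ if $S=0$. The confidence interval is

$$\mathcal I=[\hat\tau-e_0-e_1,\ \hat\tau+e_0+e_1]\cap[-1,1].$$

**Theorem 2.** *For $\alpha\in(0,1)$ there is a constant $\gamma$, depending only on $k$ and $\alpha$, such that every system satisfying Assumptions 1 and 2 has*

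$$\mathbb P(\tau\in\mathcal I)\ge1-\alpha,\qquad\mathbb E\,\mathrm{length}(\mathcal I)\le C_\alpha(1+D)\,\Omega_n .$$

**Remark 3.** *When $D=0$, the constant $\gamma$ plays no role. Coverage then holds for every $\eta$ and every assignment rule that depends only on the past.*

## 4 OPTIMALITY

Section 4.1 shows that knowing the dynamics cannot improve the order of these bounds. Section 4.2 shows that this conclusion depends on monotonicity.

### 4.1 Known Dynamics

**Theorem 3.** *Fix any kernels $P_0,P_1$ satisfying Assumptions 1 and 2, an initial law and $n$, and let $D=0$. There are two specifications of Bernoulli rewards, each with non-decreasing means $r_0\le r_1$, such that:*

*(a) Every estimator $\tilde\tau$ has $\mathbb E|\tilde\tau-\tau|\ge c\,\Omega_n$ under at least one of them.*

*(b) Every interval with coverage at least $3/4$ under both has expected length at least $c\,\Omega_n$ under both.*

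*The estimator and the interval may depend on $P_0$ and $P_1$.*

Theorems 1–3 together give the main result. For each monotone pair of kernels, the minimax error over rewards is of order $\Omega_n$, and one procedure attains this order for all pairs at once.

### 4.2 The Role of Monotonicity

**Theorem 4.** *Keep the rewards monotone and $D=0$, but allow non-monotone kernels. For each $n$ there are families of finite-state systems with the following properties.*

*(a) Under the alternating design, every member has $k=1$ and $d\pi_\kappa/d\mu_\kappa\le2$. Every estimator has mean absolute error at least $1/200$ on some member.*

*(b) Under the randomized design, for any $\beta\in(0,1/2)$, every member has $k=6$ and $\Omega_n\le C_\beta n^{-1/2}$. Every estimator has mean absolute error at least $c_\beta n^{-a}$ on some member, where $a=\log(1/\beta)/\log(2/\beta^2)$.*

**Remark 4.** *In (b), $a<1/2$, and $a\to1/3$ as $\beta\uparrow1/2$. The proof hides the relevant state behind random labels, in the manner of Robins and Ritov (1997). Part (b) then reduces to a partially observed problem of the kind studied by Hu and Wager (2023).*

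## 5 CONSEQUENCES FOR DESIGN

Questions about what an experiment can learn now reduce to calculations with $\Omega_n$. Let $\Gamma_\kappa$ be the supremum of $\pi_\kappa(J)$ over intervals $J$ with $\mu_\kappa(J)=0$.

**Corollary 1.** *For a fixed system,*

$$\Gamma_\kappa/2\le\lim_{n\to\infty}\Omega_n^\kappa\le2\Gamma_\kappa .$$

*Hence, uniformly over rewards, the ATE is consistently estimable if and only if $\Gamma_0=\Gamma_1=0$. It is estimable at rate $n^{-1/2}$ if and only if $\chi_0(\pi_0)$ and $\chi_1(\pi_1)$ are finite.*

Under the randomized design, long runs of one policy occur by chance, and mixing alone controls the resolution.

**Corollary 2.** *Use the randomized design, and suppose that $\|P_\kappa^j(x,\cdot)-\pi_\kappa\|_{\rm TV}\le C_0e^{-\lambda lj}$ for all $x,\kappa,j$, with $C_0\ge1$. Then, up to factors depending on $C_0$ and $\lambda l$,*

$$\Omega_n\lesssim\begin{cases}n^{-1/2},&\lambda l>\log2,\\ (\log n/n)^{1/2},&\lambda l=\log2,\\ n^{-\lambda l/(\lambda l+\log2)},&\lambda l<\log2.\end{cases}$$

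*Each rate is attained by a system satisfying Assumption 1.*

**Remark 5.** *Root-$n$ inference is thus available as soon as the interval exceeds the half-life $(\log2)/\lambda$, whatever the bounded trend. The interval need not grow with the length of the experiment.*

## 6 CONCLUSION

The monotonicity that makes the standard analysis conservative also allows its bias to be removed, as far as the visited states permit. The resulting error has the same order as if the dynamics were known.

The results have limits. The scalar state must be observed, and the lower bound concerns noisy rewards. The constants in the proof grow exponentially with $k$, and we make no claim about the best asymptotic variance. For alternating designs with $k>1$ and no trend, the interval remains valid, but whether length $O(\Omega_n)$ is always attainable is open.

# Appendix

## A A Maximal Inequality

We need a weighted bound on empirical distribution functions that has no logarithmic factor. Its proof uses chaining with truncation, as in Ossiander (1987).

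**Lemma 3.** *Let $(Z_i)$ be a Markov chain on a standard Borel space, with any initial law, kernel $Q$ and stationary law $\zeta$. Suppose that $\|Q^s(z,\cdot)-Q^s(z',\cdot)\|_{\rm TV}\le C_1\varrho^s$ for all $z,z',s$, where $\varrho<1$. For bounded measurable $f\ge0$ and real measurable $T$, put*

$$v(f)=N\zeta f^2+\sup f^2,\qquad\Delta_f(A)=\sum_{i=1}^Nf(Z_i)\mathbf 1\{T(Z_i)\in A\}-N\zeta\big[f\mathbf 1\{T\in A\}\big].$$

*With $C$ depending only on $C_1$ and $\varrho$:*

*(a) $\mathbb E\big(\sum_{i\le N}c_i\{f(Z_i)-\zeta f\}\big)^2\le Cv(f)$ for all constants $|c_i|\le1$.*

*(b) $\mathbb E\|\Delta_f\|^4\le Cv(f)^2$.*

*Proof.* Repeated maximal coupling joins the chain to a stationary copy at a time $t_*$ with geometric tails. Replacing the chain by that copy changes either sum by at most $2t_*\sup f$. We may therefore assume stationarity.

*Second and fourth moments.* The operator $Q^s-\zeta$ has norm at most $2$ on $L^1(\zeta)$ and at most $2C_1\varrho^s$ on $L^\infty(\zeta)$. By Riesz–Thorin interpolation, its norms on $L^2(\zeta)$ and $L^4(\zeta)$ are summable in $s$. Summing covariances gives

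$$\operatorname{Var}\sum_{i\le N}c_i\phi(Z_i)\le CN\zeta\phi^2\qquad(\phi\in L^2(\zeta)), \tag{3}$$

which proves (a).

For bounded $\phi$, let $u=\sum_{s\ge0}Q^s(\phi-\zeta\phi)$. Then $\zeta u^p\le C\zeta\phi^p$ for $p=2,4$, and

$$\sum_{i\le N}\{\phi(Z_i)-\zeta\phi\}=\sum_{i\le N}\{u(Z_{i+1})-Qu(Z_i)\}+u(Z_1)-u(Z_{N+1}).$$

By Burkholder's inequality, the fourth moment of the martingale on the right is at most

$$C\,\mathbb E\Big[\sum_{i\le N}\{u(Z_{i+1})^2+(Qu)(Z_i)^2\}\Big]^2.$$

Applying (3) to $u^2$ and $(Qu)^2$ yields

$$\mathbb E\Big(\sum_{i\le N}\{\phi(Z_i)-\zeta\phi\}\Big)^4\le C\{(N\zeta\phi^2)^2+N\zeta\phi^4\}. \tag{4}$$

*Reduction to a uniform statistic.* Assume $\zeta f^2>0$, since otherwise $\Delta_f=0$ almost surely. Rescale so that $v(f)=1$. Attach independent uniform variables to the chain, and replace $T$ by its rank with respect to its law under $f^2\zeta/\zeta f^2$.

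Only the sets $(a,\infty)$ with rational $a$ are needed to compute $\|\Delta_f\|$. On $\{f>0\}$, each of them agrees almost surely with an upper set for the rank. So we may assume that $T$ is uniform on $(0,1]$ under $f^2\zeta/\zeta f^2$.

Let $\mathcal D_\ell$ be the dyadic intervals of length $2^{-\ell}$. If $0\le\phi\le\min(f,2^{-\ell/2})$ and $I\in\mathcal D_\ell$, then (4) gives $\mathbb E\Delta_\phi(I)^4\le C2^{-2\ell}$. Hence

$$\Big(\mathbb E\max_{I\in\mathcal D_\ell}\Delta_\phi(I)^4\Big)^{1/4}\le C2^{-\ell/4}. \tag{5}$$

*Chaining.* For $s,\ell\ge0$, put

$$f_s=f\mathbf 1\{2^{-s-1}<f\le2^{-s}\},\qquad\phi_\ell=\sum_{s\ge\ell/2}f_s .$$

A set $(a,1]$ is a disjoint union of at most one interval from each $\mathcal D_\ell$. The union $A$ of those with $\ell>2s$ lies in a single $I\in\mathcal D_{2s}$. Since $f_s\ge0$,

$$|\Delta_{f_s}(A)|\le|\Delta_{f_s}(I)|+N\zeta[f_s\mathbf 1\{T\in I\}]\le|\Delta_{f_s}(I)|+2^{s+1}2^{-2s}.$$

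Summing over $s$, and collecting the remaining intervals by level, gives

$$\|\Delta_f\|\le\sum_{\ell\ge0}\max_{I\in\mathcal D_\ell}|\Delta_{\phi_\ell}(I)|+\sum_{s\ge0}\max_{I\in\mathcal D_{2s}}|\Delta_{f_s}(I)|+4 .$$

Inequality (5) applies to every maximum, and Minkowski's inequality proves (b). ∎

**Application to a Block.** In the randomized design, take $Z_t=(X_s,W_s,U_s)_{t\le s\le t+k}$ and $N=2L$. The $k$th power of $(P_0+P_1)/2$ contains $P_1^k$ with weight $2^{-k}$, so its rows are within $1-2^{-k-1}$ of each other in total variation.

In the alternating design, take $Z=(X_t,U_t,X_{t+1})$ at successive $\kappa$-periods and $N=L$. The rows of $P_\kappa P_{1-\kappa}$ are within $1/20$ of each other.

In both cases Lemma 3 applies to any block, conditionally on the history before it, with constants depending only on $k$. For $f=\phi(X_t,U_t)\mathbf 1\{W_t=\kappa\}$, both designs give $N\zeta f=L\mu\phi$ and $N\zeta f^2=L\mu\phi^2$. Here and below, a measure on states acts on functions of $(x,u)$ through its product with the uniform law.

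## B Proofs for Section 3

### B.1 Proof of Lemma 1

A non-decreasing $f:\mathcal X\to[0,1]$ equals $\int_0^1\mathbf 1\{f>s\}\,ds$, so $|\nu f|\le\|\nu\|$. If $\nu(\mathbb R)=0$, shifting and scaling give

$$|\nu f|\le\|\nu\|\operatorname{osc}f\quad\text{for bounded non-decreasing }f. \tag{6}$$

The kernel $P$ maps bounded non-decreasing functions to non-decreasing functions. Taking $f=P\mathbf 1_H$ for upper sets $H$ proves (a). Applying (6) to $\nu-\pi$ and $P^k\mathbf 1_H$, whose oscillation is at most $1/20$, proves (b).

Finally, $P^sr$ is non-decreasing, and

$$|P^sr-\theta|\le\operatorname{osc}P^sr\le20^{-\lfloor s/k\rfloor}.$$

Summing over $s$ proves (c). The inequality in (2) follows from (c) and (6). ∎

### B.2 Properties of the Strata

The rank $\rho_\nu$ is non-decreasing in the lexicographic order and uniform under $\nu$. Thus $\nu(J_j)=1/m$. It is a convex combination of $\nu((-\infty,x))$ and $\nu((-\infty,x])$, so $|\rho_\nu-\rho_{\nu^*}|\le\|\nu-\nu^*\|$ for every probability measure $\nu^*$. Consequently,

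$$\nu^*(J_j)\ge1/m-2\|\nu-\nu^*\|. \tag{7}$$

Let $\mu^{(j)}$ be the law of the state under $\mu$ conditioned on $J_j$. If $\mu(J_j)=0$, condition $\nu$ instead. Define

$$\bar\nu=\frac1m\sum_j\mu^{(j)},\qquad a_j=L\mu(J_j),\qquad d_j=1+a_j,\qquad h_m=\sum_j\frac1{d_j}.$$

An upper set splits at most one stratum. It contains all later strata and misses all earlier ones. Therefore, for any real $c_j$,

$$\|\bar\nu-\nu\|\le\frac1m,\qquad\Big\|\sum_jc_j\mu^{(j)}\Big\|\le\max_i\Big|\sum_{j\ge i}c_j\Big|. \tag{8}$$

### B.3 Accuracy of the Weights

Consider one round, conditionally on the history before it. Write $\delta=\|\nu-\pi\|$ and $\Omega=\Omega_L^\kappa$, and form $\bar\nu$ with $m=\hat m$. Let $\hat\nu$ be the state marginal of the measure $L\omega\,d\mu$, and put

$$\sigma^2=L\mu\omega^2+\sup\omega^2 .$$

**Lemma 4.** *For every $\eta\in(0,1)$, with $C$ independent of $\eta$,*

$$\mathbb E[1/\hat m]\le8\delta+C\Omega/\sqrt\eta,\qquad\mathbb E\big[\|\hat\nu-\bar\nu\|+\sigma+\hat m\sigma^2\big]\le C\sqrt\eta\,\delta+C\Omega .$$

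*Proof.* *Step 1: counts.* Fix $m$, and write $\tilde N_j=1+N_j$. Lemma 3(b) gives $\mathbb E(N_j-a_j)^4\le Cd_j^2$, so $\mathbb P(\tilde N_j<d_j/2)\le C/d_j^2$. On that event, each term in the brackets below is at most $d_j$. Treating the event and its complement separately gives

$$\mathbb E\tilde N_j\le Cd_j,\qquad\mathbb E\Big[\frac1{\tilde N_j}+\frac{d_j}{\tilde N_j^2}+\frac{(N_j-a_j)^2}{d_j\tilde N_j}\Big]\le\frac C{d_j}. \tag{9}$$

*Step 2: a fixed number of strata.* Condition also on the first block, and let $m=\hat m$. Then

$$\hat\nu-\bar\nu=\frac1m\sum_j\Big(\frac{a_j}{\tilde N_j}-1\Big)\mu^{(j)},\qquad\frac{a_j}{\tilde N_j}-1=\frac{a_j-N_j}{d_j}+\frac{(a_j-N_j)^2}{d_j\tilde N_j}-\frac1{\tilde N_j}.$$

Apply Lemma 3(b) with weight $1/d_j$ and statistic $T=j$ on stratum $J_j$. Since $v(f)\le h_m$,

$$\mathbb E\max_i\Big|\sum_{j\ge i}\frac{a_j-N_j}{d_j}\Big|\le C\sqrt{h_m}.$$

Also $\sigma^2\le m^{-2}\sum_jd_j/\tilde N_j^2$. By (8) and (9), the conditional expectation satisfies

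$$\mathbb E\big[\|\hat\nu-\bar\nu\|+\sigma+m\sigma^2\big]\le C\,\frac{\sqrt{h_m}+h_m}m. \tag{10}$$

*Step 3: coarse strata are well sampled.* Choose $\nu^*$ with $\|\nu^*-\pi\|+\sqrt{\chi(\nu^*)/L}\le2\Omega$, and put $\epsilon=\delta+2\Omega$. If $m\le1/(4\epsilon)$, then (7) gives $\nu^*(J_j)\ge1/(2m)$. By Cauchy–Schwarz within each stratum,

$$h_m\le\frac{4m^2}L\sum_j\frac{\nu^*(J_j)^2}{\mu(J_j)}\le\frac{4m^2\chi(\nu^*)}L\le16m^2\Omega^2\le1 .$$

Let $m_0$ be the largest power of two not exceeding $\max\{1,1/(4\epsilon)\}$. Since $h_1=1/(1+L)\le\Omega^2$, in all cases

$$1/m_0\le8\epsilon,\qquad h_m\le\min(1,16m^2\Omega^2)\quad\text{for }m\le m_0. \tag{11}$$

*Step 4: selection.* For the counts in the first block, (9) gives $\mathbb E\hat h_m\le Ch_m$. Cauchy–Schwarz gives

$$h_m^2\le\hat h_m\sum_j\tilde N_j/d_j^2,$$

and the last sum has mean at most $Ch_m$. Two applications of Markov's inequality yield

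$$\mathbb P(\hat h_m>\eta)\le Ch_m/\eta,\qquad\mathbb P(\hat h_m\le\eta)\le C\eta/h_m. \tag{12}$$

All sums over $m$ below run over powers of two. The event $\hat m=m$ implies $\hat h_{2m}>\eta$. Hence (11) and (12) give

$$\mathbb E\frac1{\hat m}\le\frac1{m_0}+\sum_{m<m_0}\frac1m\min\Big(1,\frac{Cm^2\Omega^2}\eta\Big)\le8\epsilon+\frac{C\Omega}{\sqrt\eta}.$$

This proves the first claim.

For the second claim, average (10) over $\hat m$. By (11), the event $\hat m\le m_0$ contributes at most $C\Omega$. For $m>m_0$, the event $\hat m=m$ implies $\hat h_m\le\eta$. These values of $m$ therefore contribute at most

$$C\sum_{m>m_0}\min\Big(1,\frac{C\eta}{h_m}\Big)\frac{\sqrt{h_m}+h_m}m\le C\sqrt\eta\sum_{m>m_0}\frac1m\le C\sqrt\eta\,\epsilon .\qquad∎$$

### B.4 Proof of Lemma 2

Condition on the first two blocks. In either design, the stationary mean of $\Lambda$ is $\hat\nu P^k$. Lemma 3(b) gives $\mathbb E\|\Lambda-\hat\nu P^k\|\le C\sigma$.

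Normalizing $\Lambda$ moves it by $|1-\Lambda(\mathbb R)|\le\|\Lambda-\bar\nu P^k\|$. Thus

$$\|\nu'-\bar\nu P^k\|\le2\|\Lambda-\bar\nu P^k\|,$$

and this also holds when $\Lambda=0$. By Lemma 1 and (8),

$$\|\nu'-\pi\|\le\frac{\delta+1/\hat m}{20}+2\|\hat\nu-\bar\nu\|+2\|\Lambda-\hat\nu P^k\|.$$

Lemma 4 now gives

$$\mathbb E\|\nu'-\pi\|\le\Big(\frac9{20}+C\sqrt\eta\Big)\delta+\frac{C\Omega}{\sqrt\eta}.$$

Choose $\eta$ so that $C\sqrt\eta\le1/20$. ∎

### B.5 Proof of Theorem 1

Let $\delta_i$ be the error of the guess entering the round of size $2^i$. Lemma 2 gives

$$\mathbb E\delta_{i+1}\le\tfrac12\mathbb E\delta_i+C\Omega^\kappa_{2^i}.$$

By (1), $\delta_0\le1\le\Omega_1^\kappa$ and $\Omega^\kappa_{2^i}\le\sqrt2\,\Omega^\kappa_{2^{i+1}}$. Since $\sqrt2/2<1$, induction gives $\mathbb E\delta_i\le C\Omega^\kappa_{2^i}$ with a larger constant. The last round has size at least $cn$, so (1) proves the claim about $\hat\pi_\kappa$.

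In the last round, $\sum_tw_t\delta_{X_t}$ and $\sum_tw_t\delta_{X_{t+1}}$ have stationary means $\hat\nu$ and $\hat\nu P$. By Lemma 3(b), their expected distances from these means are at most $C\sigma$, given the first two blocks. Moreover,

$$\|\hat\nu P-\pi\|\le\|\hat\nu-\pi\|\le\|\hat\nu-\bar\nu\|+1/\hat m+\delta .$$

By Lemma 4, both weighted measures are within $C\Omega_n^\kappa$ of $\pi$ in expectation. Lemma 3(a), applied to the squared weights, shows that $V$ has conditional mean at most $C\sigma^2$. Using Lemma 4 again,

$$\mathbb E\big[\,|S-1|+\|\Xi\|+\sigma+\Sigma\,\big]\le C\Omega_n^\kappa. \tag{13}$$

The weight $w_t$ is known before $(R_t,X_{t+1})$ is drawn. On $\kappa$-periods, $\xi_t$ is bounded and has conditional mean zero by Lemma 1(c). The noise term in (2) therefore has conditional second moment at most $C\sigma^2$.

The trend term vanishes in the alternating design. In the randomized design, $\sum_t(b_t-\bar b)=0$, so Lemma 3(a) bounds its conditional second moment by $CD^2\sigma^2$.

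Finally, $|\hat\theta_\kappa-\theta_\kappa-\bar b|\le1+D$, and hence

$$|\hat\theta_\kappa-\theta_\kappa-\bar b|\le\Big|\sum_tw_t(Y_t-\theta_\kappa-\bar b)\Big|+(1+D)|S-1|.$$

By (2) and (13), the right side has mean at most $C(1+D)\Omega_n^\kappa$. Both policies use the same block, so $\bar b$ cancels in $\hat\tau$. ∎

### B.6 Proof of Theorem 2

Condition on the history before the final block, and write $m=\hat m$ and $M=\sum_tw_t\xi_t$.

*Noise.* The conditional range of $\xi_t$ is at most $2k+1$. Applying Hoeffding's lemma period by period gives, for every real $s$,

$$\mathbb E\exp\{sM-s^2(k+\tfrac12)^2V/2\}\le1 .$$

Take $s=\pm m/(k+\frac12)$ and apply Markov's inequality. With probability at least $1-\alpha/4$,

$$|M|\le(k+\tfrac12)\Big\{\frac{\log(8/\alpha)}m+\frac{mV}2\Big\}\le(k+\tfrac12)\log(8/\alpha)\,\Sigma .$$

*Trend.* By Chebyshev's inequality, the trend term is at most $C_\alpha D\sigma$ in absolute value with probability at least $1-\alpha/8$. Since $\omega\le1/m$, Lemma 3(a) also gives

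$$\mathbb E(V-L\mu\omega^2)^2\le C\sigma^2/m^2 .$$

So with probability at least $1-\alpha/8$,

$$\sigma^2\le V+m^{-2}+C_\alpha\sigma/m .$$

Because $\sqrt{V+m^{-2}}\le\Sigma$, this implies $\sigma\le C_\alpha\Sigma$. For a suitable $\gamma$, the trend term is thus at most $\gamma D\Sigma$ in absolute value with probability at least $1-\alpha/4$.

*Coverage.* By (2), $|\hat\theta_\kappa-\theta_\kappa-\bar b|\le e_\kappa$ with probability at least $1-\alpha/2$. A union bound over the two policies proves coverage. When $D=0$, this argument uses nothing about the design or $\eta$, which justifies Remark 3.

*Length.* By (13), the numerator of $e_\kappa$ has mean at most $C_\alpha(1+D)\Omega_n^\kappa$, and $\mathbb P(S<1/2)\le C\Omega_n^\kappa$. The length of $\mathcal I$ never exceeds $2$, so the bound follows. ∎

## C Proofs for Section 4

We use the standard two-point bound. If two laws of the data are within $\epsilon$ in total variation and their values of $\tau$ differ by $\Delta$, then every estimator has mean absolute error at least $\Delta(1-\epsilon)/2$ under one of them. The bound also applies to two mixtures on each of which $\tau$ is constant.

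### C.1 Proof of Theorem 3

Choose $\kappa$ with $\Omega_n^\kappa\ge\Omega_n/2$. Use the notation of Appendix B.2 with $\nu=\pi$ and $L=n$. Since $h_m\ge m^2/(m+n)$, there is a smallest power of two $m$ with $h_m>1/4$.

We claim that $\Omega_n^\kappa\le4/m$. For $m=1$ this follows from (1). Otherwise consider the $m'=m/2$ strata. Since $h_{m'}\le1/4$, they satisfy $a_j\ge3$ and $\sum_j1/a_j\le1/3$. By (8) and Jensen's inequality,

$$\|\bar\nu-\pi\|\le\frac1{m'},\qquad\frac{\chi(\bar\nu)}n\le\frac1{m'^2}\sum_j\frac1{a_j}\le\frac1{m'^2},$$

which proves the claim.

Return to the $m$ strata, and put $c_j=1/(d_jh_m)$, so that $\sum_jc_j=1$. For $0<\varepsilon\le1/4$, define on $J_j$

$$\tilde r^-=\tfrac12+\varepsilon\sum_{i<j}c_i,\qquad\tilde r^+=\tfrac12+\varepsilon\sum_{i\le j}c_i .$$

The functions $r^\pm(x)=\int_0^1\tilde r^\pm(x,u)\,du$ are non-decreasing and take values in $[1/2,3/4]$. Their difference $f=r^+-r^-$ satisfies

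$$0\le f\le\varepsilon,\qquad\pi f=\frac\varepsilon m,\qquad n\mu f^2\le\varepsilon^2\sum_ja_jc_j^2\le\frac{\varepsilon^2}{h_m}\le4\varepsilon^2 .$$

Given the states and assignments, draw independent Bernoulli rewards with mean $r^\pm(X_t)$ in the $\kappa$-periods. Give the other policy the constant reward $1-\kappa$, so that $r_0\le r_1$. By the geometric mixing established in Appendix A, the Kullback–Leibler divergence between the two laws of the data is at most

$$\frac{16}3\,\mathbb E\sum_t\mathbf 1\{W_t=\kappa\}f(X_t)^2\le C(n\mu f^2+\sup f^2)\le C\varepsilon^2 .$$

By Pinsker's inequality, a choice of $\varepsilon$ depending only on $k$ makes the total variation distance at most $1/4$. The two ATEs differ by $\varepsilon/m\ge\varepsilon\Omega_n/8$, which proves (a).

An interval as in (b) contains both ATEs with probability at least $1/4$ under either law. This proves (b). ∎

### C.2 Proof of Theorem 4

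*Hiding a level.* A state consists of a bit $B$ and a label $i\in\{0,\dots,M-1\}$, coded as the real number $B+i/M$. The reward is $B$, which is non-decreasing in the state. The labels are divided into $K+1$ equal classes, called levels $0,\dots,K$.

A transition draws a new level and a new bit independently, with laws that depend only on the current level and policy. It then draws a uniform label from the new level. The initial label is also uniform within its level.

Choose the division into levels uniformly at random. Given all levels, bits and assignments, the observed labels are distinct with probability at least $1-(n+1)^2(K+1)/M$. On that event they form a uniform tuple of distinct labels, by symmetry. As $M\to\infty$, the labels thus add a vanishing amount to the total variation distance between two such mixtures. It suffices to compare the laws of the assignments and bits.

*(a)* Take $K=1$ and $s\in\{0,1/40\}$. Initially, and after control, the level and the bit are independent and fair. After treatment from level $j$, the new level is Bernoulli$(3/4)$ and the new bit is Bernoulli$(1/2+s(2j-1))$.

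The rows of each kernel are within $2s\le1/20$ of each other. The relevant laws make the level and bit independent, with the following means:

| | level | bit |
|---|---|---|
| $\pi_0=\mu_1$ | $1/2$ | $1/2$ |
| $\mu_0$ | $3/4$ | $1/2$ |
| $\pi_1$ | $3/4$ | $(1+s)/2$ |

Thus both density ratios are at most $2$, and $\tau=s/2$. Under alternation, each treatment period starts from a fresh fair level, which affects only the next bit. The bits are therefore independent and fair for both values of $s$. The two-point bound with $\Delta=1/80$ and large $M$ proves (a).

*(b)* Take $s\in\{0,1/4\}$, and start at level $0$ with a fair bit. Control resets the level to $0$. Treatment advances it by one modulo $K+1$ with probability $\beta$, and otherwise resets it to $0$. New bits are fair, except that treatment from level $K$ produces a Bernoulli$(1/2+s)$ bit.

A common reset couples two copies of the chain, so the rows of $P_1^j$ are within $\beta^{j-1}$ of each other. The rows of $P_0$ are equal. Hence $k=6$ is admissible. Appendix D.2, whose upper bound does not use monotonicity, gives $\Omega_n\le C_\beta n^{-1/2}$.

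The ATE is $0$ when $s=0$ and at least $(1-\beta)\beta^K/4$ when $s=1/4$.

Under $s=1/4$, let $p_t$ be the probability of level $K$ at time $t$, given the assignments and bits so far. It vanishes unless the previous $K$ periods were all treated. Condition on the assignments, on the bits up to time $t-K$, and on the level at that time. Level $K$ at time $t$ then has probability at most $\beta^K$.

At most one of the levels at times $t-K,\dots,t-1$ equals $K$. So the likelihood of the $K$ intervening bits lies between $2^{-K}/2$ and $3\cdot2^{-K}/2$ for every path of levels. Bayes' rule gives $p_t\le3\beta^K$.

The next bit has conditional mean $1/2+W_tp_t/4$. By the chain rule, the divergence from the case $s=0$ is at most

$$\frac14\sum_t\mathbb Ep_t^2\le\frac94\,n\,(\beta^2/2)^K .$$

Choose the smallest $K\ge1$ that makes this at most $1/8$. Then $\beta^K\ge c_\beta n^{-a}$. Pinsker's inequality and the two-point bound prove (b). ∎

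## D Proofs for Section 5

### D.1 Proof of Corollary 1

The limit of $\Omega_n^\kappa$ is $\inf\{\|\nu-\pi\|:\chi(\nu)<\infty\}$. If $J$ is an interval with $\mu(J)=0$, every such $\nu$ has $\nu(J)=0$, so $\pi(J)\le2\|\nu-\pi\|$. This proves the lower bound.

For the upper bound, the case $\Gamma=1$ is trivial. Otherwise take an integer $m\ge1$ with $1/m>\Gamma$, and form the $m$ strata of $\pi$. The set of $x$ for which $\{u:(x,u)\in J_j\}$ has positive length is an interval of $\pi$-mass at least $1/m$. It therefore has positive $\mu$-mass, and so $\mu(J_j)>0$. Hence $\chi(\bar\nu)<\infty$, and the limit is at most $1/m$ by (8). Take $m=\lceil1/\Gamma\rceil-1\ge1/(2\Gamma)$ if $\Gamma>0$, and let $m\to\infty$ otherwise.

If $\chi(\pi)<\infty$, then $\nu=\pi$ gives $\Omega_n^\kappa=O(n^{-1/2})$. Conversely, this rate gives measures $\nu_n$ with $\|\nu_n-\pi\|\to0$ whose densities are bounded in $L^2(\mu)$. Any weak limit point of these densities integrates to $\pi(H)$ over every upper set $H$. It is thus a square-integrable density of $\pi$.

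Theorems 1 and 3 turn these facts into the stated equivalences. ∎

### D.2 Proof of Corollary 2

Put $\beta=e^{-\lambda l}$ and $\nu_j=\mu P^j$. Since $\mu=(\mu P_0+\mu P_1)/2$, we have $\nu_j\le2^j\mu$. Also $\|\nu_j-\pi\|_{\rm TV}\le C_0\beta^j$.

Fix $q\ge1$. For $j<q$, let $A_j=\{d\nu_q/d\mu>2^{j+1}\}$. Then

$$\nu_q(A_j)\le\nu_j(A_j)+2C_0\beta^j\le\tfrac12\nu_q(A_j)+2C_0\beta^j .$$

It follows that

$$\chi(\nu_q)\le2+\sum_{j<q}2^{j+2}\nu_q(A_j)\le2+16C_0\sum_{j<q}(2\beta)^j .$$

Insert this into $\Omega_n^\kappa\le C_0\beta^q+\sqrt{\chi(\nu_q)/n}$. Let $q\to\infty$ when $\beta<1/2$, and choose $(2/\beta)^q\asymp n$ otherwise. This gives the three upper bounds.

For sharpness, take $\mathcal X=\{0,1,2,\dots\}$. Let control reset the state to $0$. Let treatment increase it by one with probability $\beta$ and reset it otherwise. These kernels are monotone and satisfy the mixing bound with $C_0=1$. Moreover,

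$$\pi_1(j)=(1-\beta)\beta^j,\qquad\mu(j)=(1-\beta/2)(\beta/2)^j .$$

Given $\nu$, let $q$ be the number of $j$ with $\pi_1(j)\ge4\|\nu-\pi_1\|$, possibly infinite. For these $j$ we have $\nu(j)\ge\pi_1(j)/2$. Therefore

$$\|\nu-\pi_1\|+\sqrt{\chi(\nu)/n}\ \gtrsim\ \beta^q+\Big(\frac1n\sum_{j<q}(2\beta)^j\Big)^{1/2}.$$

Minimizing over $q$ gives the matching lower bound in each case. ∎
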